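\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{Diffusive Networks under Funnel Contracts:\\
A Dichotomy between Settling and Arbitrary Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized funnel controllers enforce signal temporal logic tasks by
keeping a concave robustness function of each subsystem between two bounds.
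We ask what the network does inside these bounds. For strongly connected
networks with linear diffusive coupling and identity input matrices, we prove
a dichotomy. If the coupling weights are reversible, or if no controller
enforces its upper bound, then all velocities tend to zero for all admissible
$C^2$ tasks. In every other case the closed loop is universal: with constant
funnels and subsystems of sufficiently large dimension, smooth concave tasks
can be chosen so that a locally attracting invariant manifold carries any
prescribed smooth flow on a closed manifold, exactly, up to a constant change
of time scale. Attracting cycles already occur for planar subsystems, and
strange attractors for three-dimensional ones. The contracts hold throughout.
We illustrate the result on a ring of five robots with a common disc target.
\end{abstract}

\section{Introduction}

Signal temporal logic (STL) \cite{maler} is a common language for timed
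requirements on multi-robot teams, buildings and other interconnected systems.
For large networks, one wants to enforce such requirements by simple local
controllers, and to deduce global correctness from local assume-guarantee
contracts \cite{saoud}.

Funnel control serves this purpose well. Lindemann, Verginis and Dimarogonas
\cite{lindemann} enforce an STL task by confining a concave robustness function
between a moving lower bound and a fixed upper bound. Liu, Saoud, Jagtap,
Dimarogonas and Zamani \cite{liu} use these funnels as contracts and give a
closed-form decentralized controller for dynamically coupled subsystems. Later
work treats collaborative tasks \cite{liu2}, observers \cite{zaccherini} and
contracts over arbitrary partitions \cite{kanno}.

A funnel contract constrains one scalar per subsystem and leaves all other
directions to the coupling. Moreover, the upper bound is placed below the
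maximal robustness, so that the gradient used by the controller never
vanishes. Each subsystem therefore lives in a shell around a forbidden convex
core. This suggests a question that, to our knowledge, has not been asked:
\emph{if the uncontrolled network is a stable linear one, does the controlled
network come to rest inside its shells, and if not, what can it do?}

In this paper, we answer the question for strongly connected networks with
linear diffusive coupling and identity input matrices. The answer depends on
whether the weights are \emph{reversible}, that is, whether their product
around each cycle is the same in both directions. The couplings in the two
case studies of \cite{liu} lie on opposite sides of this condition.

{\bf Related work:}
Convergence of symmetrically coupled networks by an energy argument is
classical \cite{cohen}. Diffusively coupled convex gradient systems are
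studied in \cite{shi}, and convergence of monotone flows in \cite{bruck}. Our
convergence proofs adapt these ideas. Emergent dynamics are studied in
\cite{lee} for a different architecture, in which the funnel law is itself the
coupling.

Smale \cite{smale} showed that competitive systems can carry arbitrary
dynamics. Realizing vector fields on center or slow manifolds is a method of
Pol\'a\v{c}ik \cite{polacik} and Vakulenko \cite{vakulenko}; see also
\cite{andrade} for approximate universality of learning in games. Nijholt,
Pereira, Queiroz and Turaev \cite{nijholt} obtain chaos from stable nodes on a
class of undirected graphs by choosing a diffusion matrix. Tao \cite{tao}
embeds flows exactly, subject to an obstruction, into Hamiltonian potential
wells, where they cannot attract. From \cite{tao} we take the idea of using
Nash's theorem and then prescribing a gradient along the embedded manifold.
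In our setting the coupling is scalar, linear and given in advance, and so is
the feedback law. Only one concave function per subsystem may be chosen.

We make two main contributions.
\begin{itemize}
\item \emph{An exact criterion.} In each state dimension $n\ge2$, all
trajectories settle for all admissible tasks and funnels if and only if the
weights are reversible or no subsystem enforces its upper bound
(Corollary~\ref{cor:main}).
\item \emph{Universality whenever the criterion fails.} One irreversible cycle
and one enforced upper bound suffice. With constant funnels, every compactly
supported smooth vector field on $\R^d$ then occurs exactly, in rescaled time,
on a locally attracting manifold, provided $n\ge d(3d+19)/2$
(Theorem~\ref{thm:exact}). For $d\in\{2,3\}$, dimension $n=d$ suffices up to an
arbitrarily small $C^1$ error on a ball (Theorem~\ref{thm:low}). Neither
dimension depends on the network.
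\end{itemize}

\section{Preliminaries and Problem Formulation}

{\bf Notation:}
We write $|\cdot|$ for the Euclidean norm, $B_R$ for the open ball of radius
$R$ about the origin, and $\mathbf 1$ for the all-ones vector. A matrix is
\emph{Metzler} if its off-diagonal entries are nonnegative. It is
\emph{semistable} if $0$ is a semisimple eigenvalue and all other eigenvalues
have negative real part. By the Perron--Frobenius theorem, an irreducible
Metzler matrix with a positive null vector is semistable, its zero eigenvalue
is simple, and it has a positive left null vector.

\subsection{STL tasks and funnels}

Subsystem $i\in I=\{1,\dots,N\}$, $N\ge2$, has a state $x_i\in\R^n$, a
robustness function $\rho_i:\R^n\to\R$ and a level $\rho_i^{\max}$.

\begin{definition} (Admissible task)
The function $\rho_i$ is \emph{admissible} if it is $C^2$ and concave, its
superlevel sets are bounded, and $\sup\rho_i>\rho_i^{\max}$.
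\end{definition}

Let $\gamma_i(t)=(\gamma_i^0-\gamma_i^\infty)e^{-l_it}+\gamma_i^\infty$, where
$\gamma_i^0\ge\gamma_i^\infty>0$ and $l_i\ge0$, and put
\[
s_i(x_i,t)=\frac{\rho_i^{\max}-\rho_i(x_i)}{\gamma_i(t)} .
\]
In \cite{liu}, subsystem $i$ guarantees $0<s_i<1$, assuming that its neighbors
do the same. For suitable parameters, the lower bound on robustness, $s_i<1$,
implies an always, eventually or eventually-always task for the predicate
$\rho_i\ge0$. The upper bound, $s_i>0$, is not needed for that implication.
In particular, a constant funnel with $\gamma_i<\rho_i^{\max}$ enforces
$G_{[0,b]}(\rho_i\ge0)$ for every $b$.

\subsection{Interconnected systems and local controllers}

We consider the network
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x_i&=(Lx)_i+u_i,\\
(Lx)_i&=\textstyle\sum_j a_{ij}(x_j-x_i)-k_ix_i ,
\end{aligned}
\end{equation}
where $a_{ij}\ge0$, $a_{ii}=0$ and $k_i\ge0$. The same symbol $L$ denotes the
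$N\times N$ matrix acting on scalar data.

\begin{assumption}\label{as:graph}
The digraph of the positive weights $a_{ij}$ is strongly connected.
\end{assumption}

This assumption is in force throughout. The weights are \emph{reversible} if
there is $\pi\in\R^N_{>0}$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. By
Kolmogorov's criterion \cite{kelly}, this is the cycle condition of the
introduction.

For $0<s<1$, let $\lambda(s)=\ln\frac{s}{1-s}$ and $\Phi=\frac12\lambda^2$.
Then $\Phi'(s)=\lambda(s)/(s(1-s))$ tends to $-\infty$ as $s\to0$ and to
$+\infty$ as $s\to1$. Also,
\begin{equation}\label{eq:flat}
\frac{\Phi''}{\Phi'^2}=\frac{1+(2s-1)\lambda}{\lambda^2}\longrightarrow0
\quad\text{as } s\to0 \text{ or } s\to1 .
\end{equation}
For \eqref{eq:plant}, the controller of \cite{liu} reads
\begin{equation}\label{eq:law}
u_i=-\nabla V_i(x_i,t)-c_i(t),\qquad V_i=\Phi_i(s_i),
\end{equation}
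with $\Phi_i=\Phi$ and the feedforward term
$c_i(t)=\sum_ja_{ij}\gamma_j(t)\mathbf 1$. All results below also hold with
$c_i=0$.

We call this controller \emph{two-sided}. To isolate the role of the upper
bound, we also allow the \emph{one-sided} controller, in which $\Phi_i=\Phi$
on $[\frac12,1)$ and $\Phi_i=0$ on $(-\infty,\frac12]$. Let $I_2\subseteq I$
be the set of two-sided subsystems. The guarantee is $0<s_i<1$ for $i\in I_2$
and $s_i<1$ otherwise. Initial states are assumed to satisfy it.

The following proposition is the contract satisfaction result of \cite{liu}
for the present system. We include a proof to cover one-sided controllers.

\begin{proposition}\label{prop:inv}
For admissible tasks, every trajectory of \eqref{eq:plant}, \eqref{eq:law}
exists for all $t\ge0$ and is bounded. Along it, for some $\delta>0$, we have
$s_i\le1-\delta$ for all $i$ and $s_i\ge\delta$ for $i\in I_2$.
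\end{proposition}

\begin{proof}
While the guarantees hold, $\rho_i>\rho_i^{\max}-\gamma_i^0$, so $x$ lies in a
fixed bounded set. A concave function has no critical point below its maximum.
Hence $|\nabla\rho_i|$ has a positive lower bound on the compact set
$\{\rho_i^{\max}-\gamma_i^0\le\rho_i\le\rho_i^{\max}\}$. Uniformly in the state
and in time,
\[
\dot s_i=-\Phi_i'(s_i)\,|\nabla\rho_i|^2/\gamma_i^2+O(1).
\]
So for all small $\delta$, we have $\dot s_i<0$ when $s_i\ge1-\delta$, and
$\dot s_i>0$ when $i\in I_2$ and $s_i\le\delta$. Choosing $\delta$ so that the
initial state satisfies the bounds proves the claim.
\end{proof}

We say that a trajectory \emph{settles} if $\dot x(t)\to0$. The opposite
extreme is described by the next definition.

\begin{definition}\label{def:real} (Realization)
Let $X$ be a $C^1$ vector field on $\R^d$ supported in $\overline B_1$. An
autonomous system \emph{realizes} $X$ if there are $\eps,\mu,C>0$, a $C^1$
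embedding $\varphi$ of $\overline B_2$ into its state space, and a bounded
neighborhood $\mathcal O$ of $\varphi(\overline B_1)$ such that:
\begin{itemize}
\item[(i)] $t\mapsto\varphi(z(t))$ is a trajectory whenever $z$ solves
$\dot z=\eps X(z)$ in $B_2$;
\item[(ii)] for every trajectory with $x(0)\in\mathcal O$, some such $z$
satisfies, for all $t\ge0$,
\[
|x(t)-\varphi(z(t))|\le Ce^{-\mu t}\operatorname{dist}(x(0),\varphi(B_2)).
\]
\end{itemize}
\end{definition}

Any compactly supported field can be rescaled to have its support in
$\overline B_1$. By (i) and (ii), $\varphi$ maps asymptotically stable compact
invariant sets of $X$ in $B_1$ to such sets of the realizing system.

\begin{problem}\label{prob}
Given the weights and the set $I_2$, decide whether all trajectories settle
for all admissible tasks and all funnels. If they do not, determine which
vector fields the closed loop can realize.
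\end{problem}

\section{Networks That Always Settle}

We start with two sufficient conditions. Section~\ref{sec:univ} shows that
there are no others when $n\ge2$.

\begin{theorem}\label{thm:settle}
Let the dimension, the admissible tasks and the funnels be arbitrary.
\begin{itemize}
\item[(i)] If the weights are reversible, every trajectory settles and
$\int_0^\infty|\dot x|^2dt<\infty$.
\item[(ii)] If $I_2=\emptyset$, every trajectory settles and converges to a
point.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Define
\begin{align*}
E(x,t)={}&\sum_i\pi_i\big(V_i+c_i\cdot x_i+\tfrac12k_i|x_i|^2\big)\\
&+\tfrac14\sum_{i,j}\pi_ia_{ij}|x_i-x_j|^2 .
\end{align*}
Reversibility gives $\nabla_{x_i}E=-\pi_i\dot x_i$, so
$\dot E=-\sum_i\pi_i|\dot x_i|^2+\partial_tE$. By
Proposition~\ref{prop:inv}, $E$ is bounded along the trajectory and
$|\partial_tE|\le C\sum_i|\dot\gamma_i|$, which is integrable. Hence
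$\dot x\in L^2$. The same proposition shows that $\dot x$ is Lipschitz in $t$,
and therefore $\dot x\to0$.

(ii) Let $\bar s_i$, $\bar V_i$ and $\dot x=F(x)$ be obtained by replacing each
$\gamma_i$ by its limit. Each $\bar V_i$ is convex, being a nondecreasing
convex function of a convex function. By the proof of
Proposition~\ref{prop:inv}, the compact convex set
$\Omega=\prod_i\{\bar s_i\le1-\delta\}$ is forward invariant for $F$ when
$\delta$ is small. By Brouwer's theorem it contains a zero of $F$. After
decreasing $\delta$, the given trajectory lies in $\Omega$ for large $t$ and
satisfies $\dot x=F(x)+e(t)$, with $e$ decaying exponentially.

Take $\pi>0$ with $\sum_i\pi_ia_{ij}=\pi_j\sum_ia_{ji}$ for all $j$, and put
$\langle v,w\rangle=\sum_i\pi_iv_i\cdot w_i$. Then
\[
-\langle v,Lv\rangle=\tfrac12\sum_{i,j}\pi_ia_{ij}|v_i-v_j|^2
+\sum_i\pi_ik_i|v_i|^2 ,
\]
which vanishes only if $Lv=0$. For any zero $\bar x\in\Omega$ of $F$, the
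difference $v=x-\bar x$ satisfies
\[
\tfrac12\tfrac{d}{dt}\langle v,v\rangle=\langle v,Lv\rangle
-\langle v,\nabla\bar V(x)-\nabla\bar V(\bar x)\rangle+\langle v,e\rangle ,
\]
where $\nabla\bar V=(\nabla\bar V_i)_i$. The first two terms are nonpositive
and the last is integrable. Thus $\langle v,v\rangle$ converges, and the first
two terms both vanish at some limit point $\hat x$ of the trajectory.

For a differentiable convex $f$, the equality
$(a-b)\cdot(\nabla f(a)-\nabla f(b))=0$ implies that $a$ minimizes
$y\mapsto f(y)-\nabla f(b)\cdot y$, so $\nabla f(a)=\nabla f(b)$. Hence
$F(\hat x)=F(\bar x)=0$. Applying the preceding argument with
$\bar x=\hat x$ gives $x(t)\to\hat x$, and then $\dot x\to0$.
\end{proof}

\section{Task Design for Irreversible Networks}\label{sec:univ}

In Subsections~\ref{ss:tasks}--\ref{ss:exact}, we work under the following
assumption.

\begin{assumption}\label{as:irr}
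The weights are not reversible, and $I_2\ne\emptyset$; we number the
subsystems so that $1\in I_2$. The levels $\rho_i^{\max}$ and constant funnel
widths $\gamma_i>0$ are arbitrary but fixed.
\end{assumption}

We first reduce the choice of tasks to a choice of local potentials. We then
use quadratic potentials to create slow modes, and perturb them to prescribe
the slow motion.

\subsection{From potentials to concave tasks}\label{ss:tasks}

Call smooth functions $Q_1,\dots,Q_N$ on $\R^n$ \emph{compatible} if
$\nabla^2Q_1\prec0$ and $\nabla^2Q_i\succ0$ for $i\ne1$, everywhere. Consider
the model system
\begin{equation}\label{eq:model}
\dot y_i=(Ly)_i-\nabla Q_i(y_i).
\end{equation}

\begin{proposition}\label{prop:task}
For compatible $Q_i$ and any $R>0$, there are smooth admissible tasks and a
point $x^*$ with the following property. The set $x^*+(B_R)^N$ satisfies the
guarantees, and on it the closed loop coincides with \eqref{eq:model} in the
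variable $y=x-x^*$.
\end{proposition}

\begin{proof}
Put $\sigma_1=-1$ and $\sigma_i=1$ for $i\ne1$, so that $\sigma_iQ_i$ has a
positive definite Hessian. Choose $K$ so large that $f(y)=K(|y|-2R)$
satisfies, for all $i$,
\[
f<\sigma_iQ_i-2\ \text{ on }\overline B_R,\qquad
f>\sigma_iQ_i+2\ \text{ on }\partial B_{3R}.
\]
No row of $L$ is zero. We can therefore choose $x^*$ such that every
$b_i:=(Lx^*)_i-c_i$ has $|b_i|>K$.

Fix $i$. Let $\Psi$ be the inverse of the restriction of $\Phi$ to
$(0,\frac12)$ if $i=1$, and to $(\frac12,1)$ otherwise. It is defined on
$(0,\infty)$, and $\Psi'$ has sign $\sigma_i$. By \eqref{eq:flat},
$\Psi''/\Psi'=-(\Phi''/\Phi'^2)\circ\Psi$ tends to zero at infinity. Hence, as
$v\to\infty$,
\[
f_v(y):=\frac{\Psi(v+b_i\cdot y+Q_i(y))-\Psi(v)}{|\Psi'(v)|}
\]
converges to $\sigma_i(b_i\cdot y+Q_i(y))$ in $C^2(\overline B_{3R})$. Fix $v$
so large that $f_v$ is convex on this ball and differs from its limit by less
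than $1$.

Let $\max^*(a,b)=\frac12(a+b+\vartheta(a-b))$, where $\vartheta$ is smooth and
convex with $\vartheta(t)=|t|$ for $|t|\ge1$. This function is convex,
nondecreasing in each argument and at least $\max(a,b)$, with equality when
$|a-b|\ge1$. Define
\[
\tilde f(y)=\max\nolimits^*\big(f_v(y),\ \sigma_ib_i\cdot y+f(y)\big)
\quad\text{on }B_{3R},
\]
and $\tilde f(y)=\sigma_ib_i\cdot y+f(y)$ outside. The two formulas agree near
$\partial B_{3R}$, and $\tilde f=f_v$ on $B_R$. So $\tilde f$ is smooth and
convex. It is unbounded below because $|b_i|>K$. Finally, set
\[
s_i(x_i^*+y)=\max\nolimits^*\big(\Psi(v)+|\Psi'(v)|\tilde f(y),\ |y|^2-C\big).
\]
For large $C$, this smooth convex coercive function takes a negative value and
equals $\Psi(v+b_i\cdot y+Q_i(y))\in(0,1)$ on $B_R$. Thus
$\rho_i=\rho_i^{\max}-\gamma_is_i$ is admissible.

On $B_R$ we have $V_i=v+b_i\cdot y+Q_i(y)$. For $i\neq1$ this holds for both
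types of controller, since $s_i>\frac12$ there. Substitution into
\eqref{eq:plant}, \eqref{eq:law} gives \eqref{eq:model}.
\end{proof}

All trajectories in Definition~\ref{def:real} stay in one bounded set.
Consequently, every field realized by \eqref{eq:model} with compatible
potentials is realized by the closed loop with smooth admissible tasks.

\subsection{Slow modes}

Define the open cone
\[
\K=\{r\in\R^N_{>0}:\ (Lr)_1<0,\ (Lr)_i>0\text{ for } i\ne1\}.
\]
It is nonempty. Indeed, the matrix $L'$ obtained by deleting the first row and
column of $L$ is Metzler and Hurwitz, so $\tau=-(L')^{-1}\mathbf 1$ is
positive. Let $r(t)$ solve $r_1=1$ and $(Lr)_i=t$ for $i\ne1$. The entry
$r_i(0)\in(0,1]$ is the probability of reaching $1$ from $i$ for the Markov
chain with jump rates $a_{ij}$ and killing rates $k_i$. For small $t>0$ and
$i\ne1$, we get $r_i(t)=r_i(0)-t\tau_i\in(0,1)$. Hence $(Lr(t))_1<0$ and
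$r(t)\in\K$.

For $r\in\K$, put $q_i(r)=(Lr)_i/r_i$. The matrix $L-\diag q(r)$ is
irreducible and Metzler, and it annihilates $r$. Let $\ell(r)>0$ be its left
null vector with $\ell(r)\cdot r=1$, and define
\[
\pi_i(r)=\ell_i(r)/r_i .
\]
The number $\pi_i(r)$ measures how strongly a potential at subsystem $i$ acts
on the slow mode $r$. Irreversibility enters only through the next lemma.

\begin{lemma}\label{lem:three}
There are $r^1,r^2,r^3\in\K$ such that $\pi(r^1),\pi(r^2),\pi(r^3)$ are
linearly independent.
\end{lemma}

\begin{proof}
For $p\in\R^N$, define the antisymmetric matrix
$J(p)_{ij}=p_ja_{ji}-p_ia_{ij}$. Expanding both sides gives
\[
\sum_jp_jr_j\big(L-\diag q(r)\big)_{ji}=(J(p)r)_i .
\]
Therefore, for $r\in\K$,
\begin{equation}\label{eq:J}
J(p)r=0\iff p\in\R\,\pi(r).
\end{equation}
If $J(p)=0$ for some $p\ne0$, then $J(\pi(r))=0$ by \eqref{eq:J}, and the
weights are reversible. So $J(p)\neq0$ for all $p\ne0$, and by antisymmetry
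its rank is at least two.

Suppose that all $\pi(r)$ lie in a two-dimensional subspace, with unit circle
$\mathcal C$. The algebraic set
$\{(p,r)\in\mathcal C\times\R^N:J(p)r=0\}$ has dimension at most $1+(N-2)$.
Its projection to $\R^N$ therefore has empty interior. By \eqref{eq:J}, this
projection contains $\K$, a contradiction.
\end{proof}

Fix these vectors and write $q^c,\ell^c,\pi^c$ for the quantities associated
with $r^c$. Also fix $\kappa>0$ small enough for the definiteness requirements
below. Note that $L-\diag q^1-\kappa I_N$ is Hurwitz.

The next lemma is a standard normal hyperbolicity estimate. It reduces
realization to invariance.

\begin{lemma}\label{lem:attr}
Let $M$ be semistable and let $S:\R^d\to\ker M$ be a linear isomorphism. There
is $\delta>0$ with the following property. Suppose that $X$, $\Gamma$ and
$\varphi$ are globally defined $C^1$ maps, $X$ is supported in
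$\overline B_1$, $\eps>0$,
\[
\|D\Gamma\|_\infty,\ \ \|D\varphi-S\|_\infty,\ \ \eps\|DX\|_\infty\le\delta,
\]
and $M\varphi+\Gamma\circ\varphi=\eps\,D\varphi\,X$ on $B_2$. Then
$\dot y=My+\Gamma(y)$ realizes $X$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $M$ and $S$. For small $\delta$, the map
$(z,\eta)\mapsto\varphi(z)+\eta$ on $\R^d\times\ran M$ is a uniformly
bi-Lipschitz diffeomorphism onto the state space. In these coordinates, while
$z\in B_2$,
\[
\dot z=\eps X(z)+O(\delta|\eta|),\qquad \dot\eta=M\eta+O(\delta|\eta|).
\]
Since $M$ is Hurwitz on $\ran M$, there is $\mu>0$ such that
$|\eta(t)|\le Ce^{-2\mu t}|\eta(0)|$ for small $\delta$.

Let $\mathcal O=\{|z|<\frac32,\ |\eta|<1\}$. As $X=0$ outside $B_1$, a
trajectory from $\mathcal O$ satisfies $|z|\le\frac32+C\delta<2$ for all
$t\ge0$. Let $Z_t$ be the flow of $\eps X$, which is
$e^{\delta|t|}$-Lipschitz, and put $\zeta(t)=Z_{-t}(z(t))$. Then
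$|\dot\zeta|\le C\delta e^{(\delta-2\mu)t}|\eta(0)|$. For small
$\delta\le\mu/2$, it follows that $\zeta$ has a limit $\zeta_\infty\in B_2$ and
\[
|z(t)-Z_t(\zeta_\infty)|\le Ce^{-\mu t}|\eta(0)| .
\]
Finally, $|\eta(0)|\le C\operatorname{dist}(y(0),\varphi(B_2))$.
\end{proof}

\subsection{Realization in dimensions two and three}

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{as:graph} and \ref{as:irr} hold, and let $d\in\{2,3\}$
and $n\ge d$. For every smooth vector field $X$ on $\R^d$ and every
$\delta>0$, there are smooth admissible tasks for which the closed loop
realizes a field $X'$ with $\|X'-X\|_{C^1(B_{1/2})}<\delta$.
\end{theorem}

\begin{proof}
Let
\[
H_i=\diag(q_i^1,\dots,q_i^d,\,q_i^1+\kappa,\dots,q_i^1+\kappa)
\in\R^{n\times n}.
\]
For small $\kappa$, we have $H_1\prec0$ and $H_i\succ0$ for $i\ne1$. The
operator $(My)_i=(Ly)_i-H_iy_i$ splits by coordinates and is semistable. Its
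kernel is the range of $S$, where
$(Sz)_i=(r_i^1z_1,\dots,r_i^dz_d,0,\dots,0)$. The map
$(\Pi y)_c=\sum_i\ell_i^cy_{i,c}$, $c\le d$, satisfies $\Pi M=0$ and
$\Pi S=I_d$.

Choose smooth functions $P_1,\dots,P_d$ supported in $B_{3/4}$ with
$\partial_cP_c=-X_c$ on $B_{1/2}$. By Lemma~\ref{lem:three}, there are
$t^1,\dots,t^d\in\R^N$ such that $\pi^c\cdot t^{e}$ equals $1$ for $c=e$ and
$0$ otherwise. Put
\[
w_i(y)=\sum_{e=1}^dt_i^{e}\,P_{e}(y_1/r_i^1,\dots,y_d/r_i^d).
\]
The potentials $Q_i=\frac12y\cdot H_iy+\eps w_i$ are compatible for small
$\eps$. System \eqref{eq:model} becomes $\dot y=My+\eps\Gamma(y)$, where
$\Gamma_i(y)=-\nabla w_i(y_i)$. On $B_{1/2}$,
\begin{equation}\label{eq:reduced}
(\Pi\Gamma(Sz))_c=-\sum_{e}(\pi^c\cdot t^{e})\,\partial_cP_{e}(z)=X_c(z).
\end{equation}

We use the global center manifold theorem in the following form
\cite{vander,fenichel}. If $M$ is semistable and $\Gamma$ is bounded together
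with all its derivatives, then for small $\eps$ the system
$\dot y=My+\eps\Gamma(y)$ has an invariant graph $\varphi(z)=Sz+h(z)$, where
$h:\R^d\to\ran M$ satisfies $\|h\|_{C^1}=O(\eps)$.

The motion on this graph is $\dot z=\eps X'(z)$ with
$X'=\Pi\Gamma\circ\varphi$. For small $\eps$, $X'$ vanishes outside $B_1$, and
$DX'$ is bounded uniformly in $\eps$. By \eqref{eq:reduced},
$\|X'-X\|_{C^1(B_{1/2})}=O(\eps)$. Lemma~\ref{lem:attr} and
Proposition~\ref{prop:task} complete the proof.
\end{proof}

\subsection{Exact realization}\label{ss:exact}

Approximation transfers only those properties of $X$ that survive
perturbation. To realize $X$ itself, we prescribe the invariant manifold first.
The force that each subsystem needs along it must then be a gradient, and we
arrange this by solving $N$ scalar equations.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:graph} and \ref{as:irr} hold, and let $d\ge1$ and
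$n\ge d(3d+19)/2$. For every smooth vector field $X$ on $\R^d$ supported in
$\overline B_1$, there are smooth admissible tasks for which the closed loop
realizes $X$, with a smooth embedding.
\end{theorem}

\begin{proof}
Write $\R^n=(\R^d)^4\times\R^{n'}$, where $n'\ge d(3d+11)/2$, and put
$r_i=(r_i^1,r_i^2)\in\R^2$.

\emph{Step 1: the linear part.}
Let $v_i=(r_i^2,-r_i^1)^\top$. Let the symmetric matrix $H_i$ act on the first
two blocks as
\[
\big(\diag(q_i^1,q_i^2)+\kappa v_iv_i^\top\big)\otimes I_d ,
\]
and on all other coordinates as multiplication by $q_i^1+\kappa$. For small
$\kappa$, we have $H_1\prec0$ and $H_i\succ0$ for $i\ne1$. Put
$(My)_i=(Ly)_i-H_iy_i$.

On the first two blocks, $M$ consists of $d$ copies of a $2N\times2N$ matrix.
Its nonzero off-diagonal entries are the positive weights $a_{ij}$ within each
block and the numbers $\kappa r_i^1r_i^2$ between the blocks. So this matrix is
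irreducible and Metzler. It annihilates the positive vector $(r^1,r^2)$, since
$v_i\cdot r_i=0$. On the other coordinates $M$ is Hurwitz. Thus $M$ is
semistable, and its kernel is the range of $S=(S_i)_i$, where
$S_iz=(r_i^1z,r_i^2z,0,0,0)$.

\emph{Step 2: the embedding.}
Nash's theorem \cite{nash} states that every smooth closed Riemannian
$d$-manifold has a smooth isometric embedding into $\R^{d(3d+11)/2}$. Choose
$C_0>\|DX\|_\infty^2$ and apply it to the torus obtained from $[-4,4]^d$, with
the metric $C_0I_d-DX^\top DX$. This gives a smooth map
$\nu:B_4\to\R^{n'}$ with
\[
D\nu^\top D\nu+DX^\top DX=C_0I_d .
\]
For vectors $\beta_i=(\beta_i^1,\beta_i^2)$ to be chosen, put
$p_i=r_i\cdot\beta_i$ and
\[
\alpha_i^\pm=\sqrt{\eps\max(\mp p_i,0)},\qquad
\alpha_i^0=\sqrt{\eps|p_i|+\eps^2|\beta_i|^2}.
\]
On $B_3$, define
\begin{align*}
\varphi_i(z)=\big(&r_i^1z+\eps\beta_i^1X,\ \ r_i^2z+\eps\beta_i^2X,\\
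&\alpha_i^+(z+X),\ \ \alpha_i^-(z-X),\ \ \alpha_i^0\nu\big).
\end{align*}
Extend $\varphi_i$ to $\R^d$ by multiplying its last three blocks by a fixed
smooth cutoff that equals $1$ on $B_3$ and is supported in $B_4$.

In $D\varphi_i^\top D\varphi_i$, the coefficient of $DX+DX^\top$ is
$\eps p_i+(\alpha_i^+)^2-(\alpha_i^-)^2=0$. The first four blocks contribute
$(\alpha_i^0)^2DX^\top DX$, and the last contributes
$(\alpha_i^0)^2D\nu^\top D\nu$. Hence, on $B_3$,
\begin{equation}\label{eq:metric}
\begin{aligned}
D\varphi_i^\top D\varphi_i&=m_iI_d,\\
m_i(\beta,\eps)&=|r_i|^2+\eps|p_i|+C_0(\alpha_i^0)^2 .
\end{aligned}
\end{equation}

\emph{Step 3: integrability.}
We look for potentials $Q_i=\frac12y\cdot H_iy+w_i$. The invariance condition
of Lemma~\ref{lem:attr}, for $\varphi=(\varphi_i)_i$, is then
\begin{equation}\label{eq:need}
\nabla w_i\circ\varphi_i=\xi_i:=(M\varphi)_i-\eps D\varphi_iX
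\quad\text{on }B_2 .
\end{equation}
This requires the one-form $\xi_i\cdot d\varphi_i$ to be exact.

Write $\equiv$ for equality modulo exact forms on $B_3$. For any map $g$ we
have $g\cdot dg\equiv0$, and also $z\cdot dX\equiv-X\cdot dz$. Therefore
\[
\varphi_j\cdot d\varphi_i\equiv
\eps(\beta_j\cdot r_i-r_j\cdot\beta_i)\,X\cdot dz .
\]
Next, $H_i\varphi_i\cdot d\varphi_i\equiv0$ because $H_i$ is symmetric, and
$(D\varphi_iX)\cdot d\varphi_i=m_i\,X\cdot dz$ by \eqref{eq:metric}. Thus
\begin{align*}
\xi_i\cdot d\varphi_i&\equiv\eps\big(T_i(\beta)-m_i(\beta,\eps)\big)X\cdot dz,\\
T_i(\beta)&:=\sum_ja_{ij}(\beta_j\cdot r_i-r_j\cdot\beta_i).
\end{align*}

The linear map $T:\R^{2N}\to\R^N$ is onto. Indeed, for $\theta\in\R^N$,
\[
\theta\cdot T(\beta)=\beta^1\cdot J(\theta)r^1+\beta^2\cdot J(\theta)r^2 .
\]
If this vanishes for all $\beta$, then \eqref{eq:J} gives
$\theta\in\R\pi^1\cap\R\pi^2=\{0\}$.

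Let $T^\dagger$ be a right inverse of $T$. As $\eps\to0$, $m(\beta,\eps)$ tends
to $m^0=(|r_i|^2)_i$, uniformly for bounded $\beta$. So for small $\eps$, the
continuous map $\beta\mapsto T^\dagger m(\beta,\eps)$ sends the closed unit
ball about $T^\dagger m^0$ into itself. Take a fixed point. Then
$T(\beta)=m(\beta,\eps)$, and on $B_3$
\[
\xi_i\cdot d\varphi_i=d\omega_i,\qquad\omega_i(0)=0,
\]
for smooth functions $\omega_i$.

\emph{Step 4: the potentials.}
The fixed point is bounded uniformly in $\eps$, so
$\varphi_i-S_i=O(\sqrt\eps)$ in $C^3(\R^d)$. Since $MS=0$, both $\xi_i$ and
$\omega_i$ are $O(\sqrt\eps)$ in $C^2(B_3)$. For small $\eps$, the map
$(z,\eta)\mapsto\varphi_i(z)+\eta$ is a diffeomorphism from
$\R^d\times(\ran S_i)^\perp$ onto $\R^n$. The first two derivatives of its
inverse are bounded uniformly in $\eps$.

Fix a smooth cutoff $\chi(z,\eta)$ that equals $1$ near
$\overline B_2\times\{0\}$ and has compact support in
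$B_3\times(\ran S_i)^\perp$. Define
\[
w_i(\varphi_i(z)+\eta)=\chi(z,\eta)\big(\omega_i(z)+\xi_i(z)\cdot\eta\big).
\]
At $\eta=0$ and $z\in B_2$, the differential in $z$ is
$\xi_i\cdot d\varphi_i$ and the differential in $\eta$ is $\xi_i\cdot d\eta$.
This proves \eqref{eq:need}.

Finally, $\|w_i\|_{C^2}=O(\sqrt\eps)$. For small $\eps$, the $Q_i$ are
therefore compatible, and Lemma~\ref{lem:attr} applies with
$\Gamma_i(y)=-\nabla w_i(y_i)$. Proposition~\ref{prop:task} supplies the tasks.
\end{proof}

\begin{remark}
The realized motion is slow, but it need not be small. Replacing each $Q_i$ by
$\Lambda^2Q_i(\cdot/\Lambda)$ preserves compatibility and multiplies all
trajectories of \eqref{eq:model} by $\Lambda>0$, and
Proposition~\ref{prop:task} holds for every radius.
\end{remark}

\subsection{The dichotomy}

We can now answer Problem~\ref{prob}.

\begin{corollary}\label{cor:main}
Consider \eqref{eq:plant}, \eqref{eq:law} under Assumption~\ref{as:graph}. For
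each $n\ge2$, all trajectories settle for all admissible tasks and all funnels
if and only if the weights are reversible or $I_2=\emptyset$. If neither
condition holds, then for any constant funnels, each of the following is an
asymptotically stable invariant set for suitable smooth admissible tasks:
\begin{itemize}
\item[(i)] a nonconstant periodic orbit, if $n\ge2$;
\item[(ii)] a hyperbolic strange attractor, if $n\ge3$;
\item[(iii)] a smoothly conjugate copy, up to a constant change of time scale,
of any given smooth flow on a closed manifold $\mathcal M$, if $n$ is large
enough in terms of $\dim\mathcal M$.
\end{itemize}
All guarantees hold at all times.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:settle}, and necessity follows from (i). For
(i), apply Theorem~\ref{thm:low} to a planar field with a hyperbolic attracting
cycle in $B_{1/2}$. For (ii), apply it to a suspension of Plykin's attractor
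\cite{plykin} in a solid torus in $B_{1/2}\subset\R^3$. Hyperbolic attractors
persist under $C^1$-small perturbations \cite{katok}.

For (iii), embed $\mathcal M$ in $B_{1/2}\subset\R^d$, where
$d=2\dim\mathcal M+1$, and extend its vector field smoothly with support in
$B_1$. Near $\mathcal M$, subtract a large multiple of
$\nabla\operatorname{dist}(\cdot,\mathcal M)^2$, using a cutoff. This keeps the
flow on $\mathcal M$ and makes $\mathcal M$ exponentially stable. Now apply
Theorem~\ref{thm:exact}. The last claim is Proposition~\ref{prop:inv}.
\end{proof}

\begin{remark}
The dimension in (i) is optimal. For $n=1$ and constant funnels the closed loop
is cooperative, and cooperative systems have no attracting nonconstant periodic
orbits \cite{smith}.
\end{remark}

\section{Case Study}

We revisit the two coupling graphs of \cite{liu}, with identity input matrices.

\subsection{A symmetric ring}

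The rooms in \cite{liu} exchange heat along a ring with symmetric weights.
By Theorem~\ref{thm:settle}(i), a network with these weights settles in every
dimension and for all admissible tasks. This property is fragile. If $N\ge3$
and a single weight $a_{ij}$ is changed by any amount while $a_{ji}$ is kept,
the two products around the ring differ. All of
Corollary~\ref{cor:main}(i)--(iii) then applies to the two-sided controllers.

\subsection{Five robots on a directed ring}

The five robots in \cite{liu} are coupled along a directed ring, which is
irreversible. Here persistent motion needs no specially designed task. Take
planar robots with $a_{j,j+1}=1$ (indices modulo $5$), $k_j=0$ and $c_j=0$.
Give all of them the disc task $\rho(x)=2-|x|^2$, with $\rho^{\max}=1$, a
constant width $\gamma<1$ and two-sided controllers. Then
$s=(|x|^2-1)/\gamma$.

Identify $\R^2$ with $\mathbb C$ and put $\alpha=2\pi/5$. Substitution shows
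that
\[
x_j(t)=R\,e^{\mathrm i(t\sin\alpha+j\alpha)}
\]
is a trajectory when $R^2=1+\gamma s^*$, where $s^*\in(0,\frac12)$ is the
unique solution of $\Phi'(s^*)=-\gamma(1-\cos\alpha)/2$. Replacing $R$ by
$R+\xi_j$ and linearizing gives
\[
\dot\xi_j=e^{\mathrm i\alpha}(\xi_{j+1}-\xi_j)-K\operatorname{Re}\xi_j ,
\]
where $K=4R^2\Phi''(s^*)/\gamma^2\ge64/\gamma^2$. For the Fourier mode $m$,
with $w=e^{2\pi\mathrm im/5}-1$, the eigenvalues $\zeta$ solve
\[
\zeta^2+(K-2w\cos\alpha)\zeta+w^2-Kw\cos\alpha=0 .
\]
For $m=0$ they are $-K$ and the eigenvalue $0$ of the phase shift. For $m\ne0$
they are $-K+O(1)$ and $w\cos\alpha+O(1/K)$. Since $\cos\alpha>0$ and
$\operatorname{Re}w<0$, the orbit is exponentially orbitally stable for all
small $\gamma$. It is the analogue of a twisted state in a directed Kuramoto
ring \cite{rogge}.

Thus, from an open set of initial states, the robots chase one another forever
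while satisfying every contract. Without control they would converge to a
common point. With one-sided controllers they satisfy the same STL tasks and
come to rest, by Theorem~\ref{thm:settle}(ii).

\section{Conclusions}

For strongly connected diffusive networks with identity input matrices and
$n\ge2$, we determined when funnel-based STL controllers bring the network to
rest for all admissible tasks. Reversible weights suffice, and so does dropping
every upper bound on robustness. In all other cases, with constant funnels and
enough state dimensions, concave tasks can produce any smooth flow on a closed
manifold as a local attractor. Since the tasks do not need the upper bound, the
one-sided controller removes this behavior while still enforcing them.
State-dependent input matrices and graphs that are not strongly connected are
not covered here, and we do not know the smallest dimension that allows exact
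realization.

\begin{thebibliography}{99}

\bibitem{maler} O. Maler and D. Nickovic, ``Monitoring temporal properties of
continuous signals,'' in \emph{Proc. FORMATS/FTRTFT}, 2004.

\bibitem{saoud} A. Saoud, A. Girard, and L. Fribourg, ``Assume-guarantee
contracts for continuous-time systems,'' \emph{Automatica}, vol. 134, 2021.

\bibitem{lindemann} L. Lindemann, C. K. Verginis, and D. V. Dimarogonas,
``Prescribed performance control for signal temporal logic specifications,''
in \emph{Proc. IEEE CDC}, 2017, arXiv:1703.07094.

\bibitem{liu} S. Liu, A. Saoud, P. Jagtap, D. V. Dimarogonas, and M. Zamani,
``Compositional synthesis of signal temporal logic tasks via assume-guarantee
contracts,'' arXiv:2203.10041, 2022.

\bibitem{liu2} S. Liu, A. Saoud, and D. V. Dimarogonas, ``Controller synthesis
of collaborative signal temporal logic tasks for multi-agent systems via
assume-guarantee contracts,'' \emph{IEEE Trans. Autom. Control}, 2025.

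\bibitem{zaccherini} T. Zaccherini, S. Liu, and D. V. Dimarogonas, ``Control of
multi-agent systems under STL specifications based on prescribed performance
observers,'' arXiv:2604.22315, 2026.

\bibitem{kanno} K. Kanno, K. Hoshino, and T. Hatanaka, ``Contract-based
decomposition of temporal logic specifications for networked systems under
arbitrary partitions,'' arXiv:2609.23579, 2026.

\bibitem{cohen} M. A. Cohen and S. Grossberg, ``Absolute stability of global
pattern formation and parallel memory storage by competitive neural
networks,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 13, 1983.

\bibitem{shi} G. Shi, A. Proutiere, and K. H. Johansson, ``Network
synchronization with convexity,'' \emph{SIAM J. Control Optim.}, vol. 53, 2015.

\bibitem{bruck} R. E. Bruck, ``Asymptotic convergence of nonlinear contraction
semigroups in Hilbert space,'' \emph{J. Funct. Anal.}, vol. 18, 1975.

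\bibitem{lee} J. G. Lee, S. Trenn, and H. Shim, ``Synchronization with
prescribed transient behavior: Heterogeneous multi-agent systems under funnel
coupling,'' \emph{Automatica}, vol. 141, 2022.

\bibitem{smale} S. Smale, ``On the differential equations of species in
competition,'' \emph{J. Math. Biol.}, vol. 3, 1976.

\bibitem{polacik} P. Pol\'a\v{c}ik, ``Complicated dynamics in scalar semilinear
parabolic equations in higher space dimension,'' \emph{J. Differential
Equations}, vol. 89, 1991.

\bibitem{vakulenko} S. A. Vakulenko, ``Dissipative systems generating any
structurally stable chaos,'' \emph{Adv. Differential Equations}, vol. 5, 2000.

\bibitem{andrade} G. P. Andrade, R. Frongillo, and G. Piliouras, ``Learning in
matrix games can be arbitrarily complex,'' in \emph{Proc. COLT}, 2021.

\bibitem{nijholt} E. Nijholt, T. Pereira, F. C. Queiroz, and D. Turaev,
``Chaotic behavior in diffusively coupled systems,'' \emph{Commun. Math.
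Phys.}, vol. 401, 2023.

\bibitem{tao} T. Tao, ``On the universality of potential well dynamics,''
\emph{Dyn. Partial Differ. Equ.}, vol. 14, 2017.

\bibitem{kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{vander} A. Vanderbauwhede, ``Centre manifolds, normal forms and
elementary bifurcations,'' \emph{Dynamics Reported}, vol. 2, 1989.

\bibitem{fenichel} N. Fenichel, ``Geometric singular perturbation theory for
ordinary differential equations,'' \emph{J. Differential Equations}, vol. 31,
1979.

\bibitem{nash} J. Nash, ``The imbedding problem for Riemannian manifolds,''
\emph{Ann. of Math.}, vol. 63, 1956.

\bibitem{plykin} R. V. Plykin, ``Sources and sinks of A-diffeomorphisms of
surfaces,'' \emph{Math. USSR-Sb.}, vol. 23, 1974.

\bibitem{katok} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern
Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.

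\bibitem{smith} H. L. Smith, \emph{Monotone Dynamical Systems}. Amer. Math.
Soc., 1995.

\bibitem{rogge} J. A. Rogge and D. Aeyels, ``Stability of phase locking in a
ring of unidirectionally coupled oscillators,'' \emph{J. Phys. A}, vol. 37,
2004.

\end{thebibliography}
\end{document}
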